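# Simultaneous Jumps and State Dimension in Convex Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Introduction

In the duality theory of Bismut [1], the martingales orthogonal to the driving Brownian motion are split into two orthogonal spaces, $W^\perp=W_1\oplus W_2$. The state may use the first, and the dual state the second. Bismut observes that in practice one of the two spaces is zero, so that at most one of the two states can jump. We ask whether the other splittings give anything new. Can a problem with a general splitting be approximated by convex problems of the practical kind, or by convex problems in a Brownian filtration, and how many state variables does this take?

We answer the question for a family of scalar quadratic hedging problems. One edge of a graph $G$ is drawn at a random time, and the state jumps by the increment, along this edge, of a potential chosen by the controller. Let $N(G)$ be the least dimension in which the primal and dual values, as functions of the claim to be hedged, can be approximated by convex problems whose state and dual state never jump together.

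We prove that **$N(G)$ is the branch-width of $G$, up to absolute constant factors**, when $G$ is finite and is either planar or of maximum degree three. For all finite graphs this holds up to a polylogarithmic factor. Thus a scalar problem with $k$ scenarios can require a number of state variables proportional to $k$, and the scalar problem attached to $\mathbb Z^2$ cannot be approximated in any finite dimension. We also deduce that the effective conductance of a large grid, as a function of its resistors, is not a limit of conductances of networks of small width, however many copies of each resistor they contain.

The approximating problems may have any number of Brownian motions and any random, extended-valued convex Lagrangian admitted in [1]. Their initial information is trivial, and their terminal cost is the squared hedging error of one linear output. We require both of their values to be close to the target. This is a single requirement when there is no duality gap, and we do not treat approximations that rely on a gap.

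Several obstructions are known in a fixed small dimension. The variance-optimal martingale measure is nonnegative for continuous prices and may be signed when prices jump [16]. Series-parallel networks are characterized by the directions of their currents [7]. Certain conductivity functions are not limits of those of laminates [2, 18]. These results do not allow for additional state variables.

The closest result in arbitrary dimension is the theory of tree realizations of linear codes [8, 11], and our upper bound is that construction written in continuous time. Its lower bounds concern exact linear realizations in which each coordinate is attached to the tree once. Here the realization is approximate and nonlinear, and a scenario may be reached along infinitely many histories. The lower bound under these conditions, Theorem V-1, is the main result.

## 1. Notations

We keep the framework and the standing assumptions of [1, Sections 1 and 2], with state space $\mathbb R^n$ and with $\mathscr F_0$ trivial. The Brownian motion $w$ has dimension $m\ge0$. All processes are stopped at the bounded stopping time $S$.

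For $i=1,2$, $R_i$ is the space of processes
$$x_t=x_0+\int_0^t\dot x_s\,ds+\int_0^tH_s\,dw_s+M_t,$$
with $E(\int_0^S|\dot x|\,dt)^2+E\int_0^S|H|^2dt<\infty$ and $M\in W_i$. Orthogonality of $W_1$ and $W_2$ has its usual meaning in martingale theory: the scalar product of an element of $W_1$ and an element of $W_2$ is a martingale.

For $x\in R_1$ and $p\in R_2$, with diffusion coefficients $H$ and $H'$, put
$$\Lambda(x,p)=\langle x,\dot p\rangle+\langle\dot x,p\rangle+\langle H,H'\rangle .$$
By [1, Proposition I-1],
$$\langle x_t,p_t\rangle-\int_0^t\Lambda(x,p)\,ds\quad\text{is a martingale with integrable supremum.}\tag{1.1}$$

If $z$ is the sum of a martingale with integrable supremum and of $\int_0^t\dot z\,ds$, we write
$$\|z\|=E|z_S|+E\int_0^S|\dot z_t|\,dt .$$
Then $E|z_\tau|\le\|z\|$ for every stopping time $\tau$.

$\mathscr D$ is the class of differences of two finite sublinear functions on a Euclidean space. It is stable under linear combinations, linear substitutions, and finite maxima and minima. For a sublinear $\varphi$, with directional derivative $\varphi'$, put
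$$B_\varphi(z,\bar z)=\varphi(\bar z)-\varphi(z)-\varphi'(z;\bar z-z)\ge0 .$$
The following estimates belong to the classical theory of convex functions of semimartingales [12].

**PROPOSITION I-1.** *Let $\varphi$ be sublinear with Lipschitz constant $K$, let $\|z\|<\infty$, and let $\tau_0\le\tau_1\le\cdots\le S$ be stopping times. Then*
$$\sum_kE\big|E[\varphi(z_{\tau_{k+1}})-\varphi(z_{\tau_k})\mid\mathscr F_{\tau_k}]\big|\le4K\|z\|,\tag{1.2}$$
$$E\sum_{0<t\le S}B_\varphi(z_{t-},z_t)\le3K\|z\|.\tag{1.3}$$

*Proof.* Let $d_k$ be the conditional expectation in (1.2), and let $v_k=E[\int_{\tau_k}^{\tau_{k+1}}|\dot z|\,dt\mid\mathscr F_{\tau_k}]$. Jensen's inequality gives $d_k\ge-Kv_k$, so that $|d_k|\le d_k+2Kv_k$. The partial sums of the $Ed_k$ telescope and are at most $2K\|z\|$. This proves (1.2).

Let $\varphi_i$ be mollifications converging to $\varphi$. In Itô's formula for $\varphi_i(z)$, the continuous second order term is nonnegative, and the integral with respect to the martingale part has mean zero. This gives (1.3) for $\varphi_i$. By convexity, $\limsup_i\langle\nabla\varphi_i(z),h\rangle\le\varphi'(z;h)$. Fatou's lemma completes the proof. ∎

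Graphs are finite, or countable and locally finite. Loops and parallel edges are allowed. For a set $U$ of edges, $\partial U$ is the set of vertices incident both with an edge in $U$ and with an edge outside $U$.

Split the edge set of a finite graph in two, split each part again, and continue down to single edges. The *branch-width* $\operatorname{bw}(G)$ is the least possible value of the largest $|\partial U|$ among the sets so produced. When it is at least $2$, it lies between $\frac23(t+1)$ and $t+1$, where $t$ is the treewidth [14]. We write $\operatorname{bw}_3(G)$ for the supremum of the branch-widths of the finite minors of $G$ whose degrees are at most three.

## 2. The Problem of Reduction

### A. Preliminaries

Let $G$ have edge set $I$. Orient the edges, and write $\nabla_ef$ for the increment along $e$ of a function $f$ on the vertices. Fix a probability $\mu>0$ on $I$ and nonzero numbers $\gamma_e$. The case $\gamma=1$ is typical; general $\gamma$ is used in Section 6.

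Let $C$ be the closure in $L^2(\mu)$ of the set of vectors $(\gamma_e\nabla_ef)$ with $f$ finitely supported. We write $|\cdot|$ for the norm of $L^2(\mu)$, and
$$a=a'+a'',\qquad a'\in C,\quad a''\in C^\perp .$$

**DEFINITION II-1.** A *model* of dimension $n$ consists of:

(a) a filtered probability space with $w,S,W_1,W_2$ as in Section 1;

(b) a normal convex integrand $L(\omega,t,x,\dot x,H)$ satisfying [1, Assumptions II-1 and II-2], and a closed proper convex function $l_0$ on $\mathbb R^n$;

(c) an $\mathscr F_S$-measurable edge $\theta$ with law $\mu$, and an $\mathscr F_S$-measurable unit vector $c\in\mathbb R^n$.

For a *claim* $a\in L^2(\mu)$, the problem of control is to minimize on $R_1$
$$\Phi^a(x)=l_0(x_0)+E\int_0^SL(x,\dot x,H)\,dt+\tfrac12E\big(\langle c,x_S\rangle-a_\theta\big)^2 .\tag{2.1}$$
Its dual in the sense of [1] is to minimize on $R_2$
$$\Psi^a(p)=l_0^*(p_0)+E\int_0^SL^*(\dot p,p,H')\,dt+E\big(\tfrac12\zeta^2-a_\theta\zeta\big),\qquad p_S=\zeta c .\tag{2.2}$$
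Here $\Psi^a(p)=+\infty$ if $p_S$ is not a.s. a multiple of $c$. By [1, Proposition IV-1], the dual value $-\inf\Psi^a$ is at most the primal value $\inf\Phi^a$.

**DEFINITION II-2.** A model is *$\varepsilon$-accurate* at $a$ if both values differ from $\frac12|a''|^2$ by less than $\varepsilon$. It is *exact* if both equal $\frac12|a''|^2$ for every $a$.

**EXAMPLE II-1.** Every $(G,\mu,\gamma)$ has an exact model of dimension one. Take independent variables $\tau,\theta,c$, with $\tau$ uniform on $[0,1]$, $\theta$ of law $\mu$, and $c$ a symmetric sign, which is the direction in which the edge is crossed. The filtration reveals $(\theta,c)$ at time $\tau$ and nothing else. Let $m=0$ and $S=1$. Let $l_0$ and $L$ be the indicators of $\{x_0=0\}$ and $\{\dot x=0\}$, and put
$$W_1=\{\,c\,y(\tau)_\theta\,1_{\{t\ge\tau\}}:\ y\in L^2([0,1];C)\,\}.$$
Predictable processes are deterministic on $[0,\tau]$, so $W_1$ is stable under stopping. Its orthogonal complement $W_2$ is therefore orthogonal to it in the sense of Section 1. The processes
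$$x_t=c\,a'_\theta1_{\{t\ge\tau\}},\qquad p_t=c\,a''_\theta1_{\{t\ge\tau\}}$$
belong to $R_1$ and $R_2$, and $\Phi^a(x)=-\Psi^a(p)=\frac12|a''|^2$.

### B. Separated Models

**DEFINITION II-3.** A model is *separated* if, for every $M\in W_1$ and $M'\in W_2$, a.s. $M$ and $M'$ have no common time of jump.

$N(G)$ is the least $n$ such that, for every finite set of claims and every $\varepsilon>0$, some separated model of dimension $n$ is $\varepsilon$-accurate on that set. If there is no such $n$, then $N(G)=\infty$.

A model is separated if $W_1=\{0\}$, if $W_1=W^\perp$, or if all martingales are continuous. We omit $\mu$ and $\gamma$ from the notation $N(G)$ because our bounds do not depend on them.

## 3. Reduction to a Brownian Problem

**THEOREM III-1.** *Let $G$ be finite with at least two edges, and let $\nu\ge\max(\operatorname{bw}(G),1)$ be an integer. There is an exact model of dimension $3\nu$ in the filtration of one Brownian motion, in which $L$ is the indicator of a random linear subspace.*

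*Proof.* Choose a successive splitting of $I$ into sets $T$ with $|\partial T|\le\nu$. As in [8, 11], we attach to each $T$ a linear map $s_T$ from potentials to $\mathbb R^\nu$. If $|T|\ge2$, then $s_T(f)$ lists the values of $f$ on $\partial T$, followed by zeros. For a single edge, $s_{\{e\}}(f)=(\gamma_e\nabla_ef,0,\dots,0)$. When $T$ splits into $T_1$ and $T_2$, let $Q_T$ be the space of all triples $(s_T(f),s_{T_1}(f),s_{T_2}(f))$.

The state has three blocks of size $\nu$, one of which is called active. We impose $x_0=0$ and start from $T=I$. Each splitting occupies two units of time. Writing the active block first, we define $L$ by the following constraints.

(a) During the first unit, $H=0$, the active block is constant, and the other two blocks are free.

(b) During the second unit, $H=0$, $\dot x=0$ and $x\in Q_T$.

The increment of $w$ over the second unit selects $T_i$ with probability $\mu(T_i)/\mu(T)$, and the block assigned to $T_i$ becomes active. Let $S$ be the time at which a single edge $\theta$ is reached. Let $c$ be the first basis vector of the block that is then active.

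Given $a$, write $a'=\gamma\nabla f$. During (a), move the free blocks at constant speed to $s_{T_1}(f)$ and $s_{T_2}(f)$. This process satisfies the constraints and has $\langle c,x_S\rangle=a'_\theta$. Hence $\Phi^a(x)=\frac12|a''|^2$.

If $f$ vanishes on $\partial T$, then $1_T\nabla f$ is again a gradient. There are therefore vectors $\phi_T$ such that
$$\sum_{e\in T}\mu_ea''_e\gamma_e\nabla_ef=\langle\phi_T,s_T(f)\rangle\quad\text{for all }f,$$
with $\phi_I=0$ and $\phi_{\{e\}}=(\mu_ea''_e,0,\dots,0)$. Moreover $(-\phi_T,\phi_{T_1},\phi_{T_2})\in Q_T^\perp$.

The conjugate $L^*$ is also an indicator. During (a), it requires $\dot p=0$ and the vanishing of the last two blocks of $p$. During (b), it requires only $\dot p\in Q_T^\perp$.

Take $p=(\phi_T,0,0)/\mu(T)$ during (a). During (b), give $p$ the drift $(-\phi_T,\phi_{T_1},\phi_{T_2})/\mu(T)$. The drift alone would lead to the conditional mean of the vector that has $\phi_{T_i}/\mu(T_i)$ in the next active block and zero elsewhere. Add the bounded Brownian martingale that leads to this vector itself. Then $p_S=a''_\theta c$ and $\Psi^a(p)=-\frac12|a''|^2$. Weak duality gives the result. ∎

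## 4. Recovery by Differences of Convex Functions

This section is deterministic. We shall meet matrices of rank at most $n$ whose off-diagonal entries are small in the norm $\|\cdot\|$. We want to express most of the diagonal entries through the others by functions in $\mathscr D$, to which Proposition I-1 applies.

### A. Completion of a Matrix

We write $\|\cdot\|_*$ for the sum of the singular values. Its use in matrix completion is familiar [3].

**PROPOSITION IV-1.** *For each size of the matrix $A$, there is a function $\psi(A,f,g)$ in $\mathscr D$, where $f$ is a row and $g$ a column, such that*
$$\psi(A,\alpha^TA,A\beta)=\alpha^TA\beta\qquad\text{whenever }|\alpha|\le1,\ |\beta|\le1 .\tag{4.1}$$

*Proof.* Put $Z_1=\binom Af$, $Z_2=\binom{A^T}{g^T}$ and $\varphi^-=3\|Z_1\|_*+3\|Z_2\|_*$. Let $\varphi^+$ be the supremum of the linear forms
$$\bar\alpha^Tg+f\bar\beta-\bar\alpha^TA\bar\beta+3\operatorname{tr}(U_1^TZ_1)+3\operatorname{tr}(U_2^TZ_2)\tag{4.2}$$
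over all $|\bar\alpha|,|\bar\beta|\le1$ and all matrices $U_1,U_2$ of operator norm at most one with $(-\bar\alpha^T,1)U_1=0$ and $(-\bar\beta^T,1)U_2=0$. We take $\psi=\varphi^+-\varphi^-$.

Let $f=\alpha^TA$ and $g=A\beta$. The first three terms of (4.2) add up to
$$\alpha^TA\beta-(\alpha-\bar\alpha)^TA(\beta-\bar\beta).$$
Choosing $\bar\alpha=\alpha$, $\bar\beta=\beta$, and for $U_i$ the partial isometry in the polar decomposition of $Z_i$, we find $\psi\ge\alpha^TA\beta$.

For the converse, take any admissible choice in (4.2), and let $\xi=(-\bar\alpha^T,1)^T$. Let $Z_1=\sum s_iu_iv_i^T$ be a singular value decomposition. Since $U_1v_i\perp\xi$ and $|\xi|^2\le2$, we have $u_i^TU_1v_i\le1-\frac14\langle u_i,\xi\rangle^2$. Hence
$$\|Z_1\|_*-\operatorname{tr}(U_1^TZ_1)\ge\tfrac14\,\xi^T(Z_1Z_1^T)^{1/2}\xi .$$
Write $Z_1=JA$ with $J=\binom{\mathrm{Id}}{\alpha^T}$. Then $J^TJ\le2$, so that $(J(AA^T)^{1/2}J^T)^2\le2Z_1Z_1^T$. The square root is operator monotone, and $J^T\xi=\alpha-\bar\alpha$. It follows that
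$$3\|Z_1\|_*-3\operatorname{tr}(U_1^TZ_1)\ge\tfrac12(\alpha-\bar\alpha)^T(AA^T)^{1/2}(\alpha-\bar\alpha).$$
The same inequality holds for $Z_2$, with $\beta-\bar\beta$ and $A^TA$. By the singular value decomposition of $A$, the sum of the two right sides is at least $|(\alpha-\bar\alpha)^TA(\beta-\bar\beta)|$. Thus (4.2) is at most $\alpha^TA\beta+\varphi^-$. ∎

### B. Recovery at Most Vertices

For the rest of this section, $\Gamma$ is a finite, simple, cubic, 3-edge-connected graph of branch-width $\nu\ge3$. Label the edges at each vertex $v$ as $e_0(v),e_1(v),e_2(v)$. For a function $\pi$ on the edges, put
$$d_{v,s}\pi=\pi(e_s(v))-\pi(e_0(v))\quad(s=1,2),\qquad d_v\pi=(d_{v,1}\pi,d_{v,2}\pi).$$
A set $\Sigma$ of vertices is *removable* if no two of its vertices are adjacent and $\Gamma-\Sigma$ is connected. Subsets of removable sets are removable.

**PROPOSITION IV-2.** *There is a random removable set that contains each vertex with probability at least $1/10$.*

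*Proof.* By the minimax theorem, it suffices to find, for any nonnegative weights on the vertices, a removable set carrying a tenth of the total weight. Examine the vertices in order of decreasing weight, and accept each one that keeps the accepted set removable. By summation by parts, it is enough to show that $|U|\le10|\Sigma|$ when $U$ is a nonempty initial segment and $\Sigma$ is its accepted part. The first vertex is accepted, so $\Sigma\ne\emptyset$.

A vertex of $U\setminus\Sigma$ is either adjacent to $\Sigma$ or a cut vertex of $\Gamma-\Sigma$. In the second case it is an end of a bridge of $\Gamma-\Sigma$, because its degree is at most three. Suppose there are $k$ such bridges. Deleting them from $\Gamma-\Sigma$ leaves $k+1$ components, each joined to the rest of $\Gamma$ by at least three edges. Hence $3(k+1)\le2k+3|\Sigma|$, and $|U|\le4|\Sigma|+2k\le10|\Sigma|$. ∎

A *configuration* $(X,Y,\pi)$ consists of a function $\pi$ on the edges, a vector $X_v\in\mathbb R^n$ for each vertex, and a vector $Y_{\Sigma,v,s}\in\mathbb R^n$ for each removable $\Sigma$, each $v\in\Sigma$ and $s=1,2$. Given $\delta>0$, its *residual* $r$ is the vector listing the numbers
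$$\langle X_u,Y_{\Sigma,v,s}\rangle-1_{\{u=v\}}\,d_{v,s}\pi\qquad(u,v\in\Sigma),\tag{4.3}$$
the coordinates of all the $\delta X_v$ and $\delta Y_{\Sigma,v,s}$, and the number $\delta^2$.

**PROPOSITION IV-3.** *There are functions $\rho_{v,s}\in\mathscr D$, depending only on $\Gamma$ and $n$, and for each $\delta>0$ there are continuous functions $\sigma_v(X,Y)\ge0$, such that*
$$\sum_v\sigma_v\le80n,\tag{4.4}$$
$$\sigma_v<\tfrac14\quad\Longrightarrow\quad\rho_{v,s}(r)=d_{v,s}\pi\quad(s=1,2).\tag{4.5}$$

*Proof.* Fix $\Sigma$ and $s$, and write $Y_v$ for $Y_{\Sigma,v,s}$. For $v\in\Sigma$, consider a partition of $\Sigma\setminus\{v\}$ into two sets $P,Q$, possibly empty. Let $\mathsf X$ be the matrix whose columns are the $X_u$, $u\in P$, followed by the columns of $\delta\,\mathrm{Id}_n$. Define $\mathsf Y$ in the same way from the $Y_u$, $u\in Q$.

Every entry of $\mathsf X^T\mathsf Y$, $X_v^T\mathsf Y$ and $\mathsf X^TY_v$ is zero or a coordinate of $r$. Therefore
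$$\psi(\mathsf X^T\mathsf Y,\,X_v^T\mathsf Y,\,\mathsf X^TY_v)-\big(\langle X_v,Y_v\rangle-d_{v,s}\pi\big)\tag{4.6}$$
is a function of $r$ that belongs to $\mathscr D$ and does not depend on $\delta$.

For $v\in T\subset\Sigma$, put
$$\lambda_v(X,T)=X_v^T\Big(\delta^2\,\mathrm{Id}+\sum_{u\in T}X_uX_u^T\Big)^{-1}X_v ,$$
and define $\lambda_v(Y,T)$ likewise. If $\alpha$ is the shortest solution of $\mathsf X\alpha=X_v$, then $\lambda_v(X,P\cup\{v\})=|\alpha|^2/(1+|\alpha|^2)$. By (4.1), the quantity (4.6) equals $d_{v,s}\pi$ as soon as
$$\chi:=\lambda_v(X,P\cup\{v\})+\lambda_v(Y,Q\cup\{v\})\le\tfrac12 .$$

We bound $\chi$ on average, as in the sampling argument of [6]. Taking a trace shows that $\sum_{v\in T}\lambda_v(X,T)\le n$ for every $T$. A uniformly chosen subset $T$ of $\Sigma$ contains $v$ with probability $\frac12$, and $T\setminus\{v\}$ is then uniform. Consequently the averages of $\chi$ over all partitions, summed over $v\in\Sigma$, amount to at most $4n$.

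Now fix $v$. Choose $\Sigma$ as in Proposition IV-2, conditioned to contain $v$, and choose the partition uniformly. Let $\sigma_v$ be the mean of $\chi$, summed over $s=1,2$. Then $\sum_v\sigma_v\le10\cdot2\cdot4n$, which is (4.4). If $\sigma_v<\frac14$, Markov's inequality shows that, for each $s$, the quantity (4.6) equals $d_{v,s}\pi$ with probability greater than $\frac12$.

Let $\rho_{v,s}$ be the median of (4.6), defined as the maximum, over events of probability greater than $\frac12$, of its minimum on the event. It belongs to $\mathscr D$ and satisfies (4.5). ∎

### C. A Median on the Edges

We use the tangle theorem of Robertson and Seymour [14], in the form given in [9]. Since $\Gamma$ has branch-width $\nu$, there is a family $\mathscr T$ of edge sets $U$, all with $|\partial U|<\nu$, such that:

(a) if $|\partial U|<\nu$, then $U$ or its complement is in $\mathscr T$;

(b) no three members of $\mathscr T$, distinct or not, cover all the edges;

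(c) no member of $\mathscr T$ is the complement of a single edge.

Since $\nu\ge3$, every single edge is in $\mathscr T$. Define
$$\operatorname{med}\pi=\min_{U\in\mathscr T}\ \max_{e\notin U}\pi(e).$$
This function is 1-Lipschitz for the maximum norm. It equals $1$ when $\pi\equiv1$. It equals $0$ when $\pi\ge0$ has at most one nonzero value.

**PROPOSITION IV-4.** *There are a constant $K$ and a map $\Theta$, from families $\rho=(\rho_v)$ of vectors of $\mathbb R^2$ to functions on the edges, with the following properties. Each component of $\Theta$ is a finite maximum of finite minima of linear forms. For every vertex set $F$ with $4|F|<\nu$, there is an edge $e(F)$ such that, for all $\pi$ and $\rho$, the function $\tilde\pi=\pi-\Theta(\rho)$ satisfies*
$$|\operatorname{med}\tilde\pi-\tilde\pi(e(F))|\le K\sum_{v\notin F}|d_v\pi-\rho_v| .\tag{4.7}$$

*Proof.* Give $\mathbb R^2$ the norm $|(s,t)|=\max(|s|,|t|,|s-t|)$. Then $|d_v\pi|$ is the oscillation of $\pi$ over the edges at $v$. In the manner of $\ell^1$ decoding [4], let $\Theta(\rho)$ be the minimizer of least Euclidean norm of
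$$\eta\mapsto\sum_v|d_v\eta-\rho_v| .$$
The minimum value is a polyhedral sublinear function of $\rho$. The set of minimizers thus has the form $\{\eta:A\eta\le g(\rho)\}$, with $A$ fixed and $g$ continuous, positively homogeneous and piecewise linear. By Hoffman's lemma [10], this set depends continuously on $\rho$ in the Hausdorff distance, so $\Theta$ is continuous.

Moreover $\Theta(\rho)$ is the shortest solution of its active constraints taken as equations. It therefore agrees at each point with one of finitely many linear maps. The components of such a continuous map are maxima of minima of linear forms [13]. In particular $\Theta$ is Lipschitz. After replacing $\rho_v$ by $d_v\pi$ for $v\notin F$, it suffices to prove (4.7) when its right side is zero.

We first choose $e(F)$. Let $i(U)$ be the number of incidences between edges of $U$ and vertices of $F$. The function
$$h(U)=|\partial U\setminus F|-i(U)$$
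is submodular. Call $U$ *tight* if $h(U)\le h(U')$ for all $U'\subset U$. If $U$ is tight, then for every $T$,
$$h(T\cup U)\le h(T)+h(U)-h(T\cap U)\le h(T).$$
Hence every union of tight sets has $h\le0$, and its boundary has at most $4|F|<\nu$ vertices. Adding the sets one at a time and using (a) and (b), we see that the union of all tight members of $\mathscr T$ is in $\mathscr T$. By (b) it omits an edge, which we call $e(F)$.

Suppose now that $\Delta_v=d_v\pi-\rho_v$ vanishes for $v\notin F$. The function $\tilde\pi$ minimizes $g\mapsto\sum_v|d_vg-\Delta_v|$. Let $U=\{\tilde\pi>\operatorname{med}\tilde\pi\}$ and $U'\subset U$. Compare $\tilde\pi$ with $\tilde\pi-t1_U+t1_{U'}$ for small $t>0$.

The term of a vertex $v\notin F$ increases by at most $t1_{\partial U'}(v)-t1_{\partial U}(v)$. The terms of $F$ together increase by at most $t\,i(U\setminus U')$. Minimality gives $h(U)\le h(U')$, so $U$ is tight. In the same way, $\{\tilde\pi<\operatorname{med}\tilde\pi\}$ is tight.

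The first of these two sets is contained in a member of $\mathscr T$, so it belongs to $\mathscr T$ by (a) and (b). The complement of the second is not in $\mathscr T$, by the definition of $\operatorname{med}$, so the second also belongs to $\mathscr T$. Neither set contains $e(F)$. Therefore $\tilde\pi(e(F))=\operatorname{med}\tilde\pi$. ∎

## 5. The Number of State Variables

We first pass from values to processes. No optimal solution is assumed to exist.

**PROPOSITION V-1.** *Let $\mathscr Y\subset C$ and $\mathscr Q\subset C^\perp$ be finite sets of finitely supported vectors. There are a finite set $\mathscr A$ of claims and a constant $K$ with the following property. In any model that is $\varepsilon$-accurate on $\mathscr A$, with $\varepsilon\le1$, there are $X_y\in R_1$ and $Y_q\in R_2$ such that*
$$\big\|\langle X_y,Y_q\rangle-E[y_\theta q_\theta\mid\mathscr F_\cdot]\big\|\le K\sqrt\varepsilon\qquad(y\in\mathscr Y,\ q\in\mathscr Q).\tag{5.1}$$

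*Proof.* Put $\mathscr A_0=\{0\}\cup\mathscr Y\cup\mathscr Q$. Let $\mathscr A$ consist of all the claims $b-(a'-b')$ and $a-(b''-a'')$ with $a,b\in\mathscr A_0$. It contains $\mathscr A_0$. For $a\in\mathscr A$, choose $x^a$ and $p^a$ with
$$\Phi^a(x^a)\le\tfrac12|a''|^2+\varepsilon,\qquad\Psi^a(p^a)\le-\tfrac12|a''|^2+\varepsilon .$$
Write $\langle c,x^a_S\rangle=a'_\theta+\alpha^a$ and $p^a_S=(a''_\theta+\beta^a)c$.

Let $D^{ab}$ be the sum of $L$ along $x^a$ and $L^*$ along $p^b$, minus $\Lambda(x^a,p^b)$. It is nonnegative by Fenchel's inequality. Add the bounds on $\Phi^a(x^a)$ and $\Psi^b(p^b)$, use Fenchel's inequality for $l_0$ together with (1.1), and expand the squares. We obtain
$$E\int_0^SD^{ab}dt+\tfrac12E(\alpha^a+\beta^b)^2+E[(a'-b')_\theta\,\beta^b]+E[(b''-a'')_\theta\,\alpha^a]\le2\varepsilon .\tag{5.2}$$

Let $a,b\in\mathscr A_0$. Applied to the pair $(b-(a'-b'),\,b)$, this inequality shows that the third term of (5.2) is at least $-2\varepsilon$. Applied to $(a,\,a-(b''-a''))$, it shows the same for the fourth term. Hence
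$$E\int_0^SD^{ab}dt+\tfrac12E(\alpha^a+\beta^b)^2\le6\varepsilon\qquad(a,b\in\mathscr A_0).\tag{5.3}$$

Take $X_y=x^y-x^0$ and $Y_q=p^q-p^0$. By bilinearity,
$$\Lambda(X_y,Y_q)=D^{y0}+D^{0q}-D^{yq}-D^{00},$$
so that $E\int_0^S|\Lambda(X_y,Y_q)|\,dt\le24\varepsilon$. At time $S$,
$$\langle X_y,Y_q\rangle=(y_\theta+\alpha^y-\alpha^0)(q_\theta+\beta^q-\beta^0).$$
By (5.3), both $\alpha^y-\alpha^0$ and $\beta^q-\beta^0$ have $L^2$ norm at most $2\sqrt{12\varepsilon}$. With (1.1), this proves (5.1). ∎

**THEOREM V-1.** *If $1920\,n<\operatorname{bw}_3(G)$, there are a finite set of claims and an $\varepsilon>0$ such that no separated model of dimension $n$ is $\varepsilon$-accurate on that set. Consequently*
$$N(G)\ge\operatorname{bw}_3(G)/1920 .$$

*Proof.* The median of the normalized conditional probabilities of the edges passes from $1$ to $0$. We shall show that in an accurate separated model its expectation is almost constant.

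*Step 1. Choice of a minor.* Among the finite minors of $G$ with degrees at most three and branch-width greater than $1920n$, let $\Gamma$ have the fewest edges and vertices. Let $\nu$ be its branch-width.

Removing a loop or a vertex of degree at most one does not lower a branch-width that is at least three, nor does suppressing a vertex of degree two. A cut of at most two edges gives two smaller minors, each obtained by replacing one side by at most one edge. Their splittings can be joined at these edges without raising the width above the larger of their widths and $2$. By minimality, $\Gamma$ is therefore cubic and 3-edge-connected. Since $\nu\ge3$, it is simple, and Section 4 applies.

Represent the vertices $v$ of $\Gamma$ by disjoint finite connected vertex sets $G_v$ of $G$, and regard the edges of $\Gamma$ as edges of $G$. Put $y_v=\gamma\nabla1_{G_v}\in C$.

Let $\Sigma$ be removable, $v\in\Sigma$ and $s\in\{1,2\}$. Some cycle of $\Gamma$ enters $v$ by $e_s(v)$, leaves it by $e_0(v)$, and meets no other vertex of $\Sigma$. Lift it to a cycle of $G$ through the sets $G_u$ of its vertices. Let $q_{\Sigma,v,s}$ be the unit circulation along this cycle, divided by $\gamma\mu$. It belongs to $C^\perp$.

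In any model, put $\pi_t(e)=P(\theta=e\mid\mathscr F_t)/\mu_e$ for the edges $e$ of $\Gamma$. These are bounded martingales, and
$$\operatorname{med}\pi_0=1,\qquad\operatorname{med}\pi_S=0.\tag{5.4}$$
By the choice of the cycles,
$$E[(y_u\,q_{\Sigma,v,s})_\theta\mid\mathscr F_t]=1_{\{u=v\}}\,d_{v,s}\pi_t\qquad(u,v\in\Sigma).\tag{5.5}$$

*Step 2. The residual.* Apply Proposition V-1 to these vectors. Suppose that a separated model of dimension $n$ is $\varepsilon$-accurate on the resulting set $\mathscr A$, with $\varepsilon\le1$. From now on, $K$ denotes constants that depend on $G,\mu,\gamma,n$ and the choices above, but not on the model, on $\varepsilon$, or on $\delta$.

The processes given by Proposition V-1 form, with $\pi$, a right-continuous configuration $(X_t,Y_t,\pi_t)$ with left limits. By (5.1) and (5.5), the coordinates (4.3) of its residual $r_t$ have norm at most $K\sqrt\varepsilon$. Elements of $R_1$ and $R_2$ have finite norm. We may therefore choose $\delta>0$, depending on the model, so that
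$$\|r\|\le K\sqrt\varepsilon .\tag{5.6}$$
Put $\eta_t=\Theta(\rho(r_t))$ and $\tilde\pi_t=\pi_t-\eta_t$. The components of $\Theta\circ\rho$ are fixed functions in $\mathscr D$. Write $\sigma_v(t)=\sigma_v(X_t,Y_t)$.

*Step 3. Stopping times.* Let $\tau_0=0$, and define successively
$$F_k=\{v:\sigma_v(\tau_k)\ge\tfrac16\},\qquad\tau_{k+1}=S\wedge\inf\{t>\tau_k:\ \sigma_v(t)>\tfrac15\text{ for some }v\notin F_k\}.$$
By right continuity, $\tau_{k+1}>\tau_k$ when $\tau_k<S$. If $\tau_{k+1}<S$, some $\sigma_v$ increases by at least $\frac1{30}$ between $\tau_k$ and $\tau_{k+1}$. Since left limits exist, a.s. $\tau_k=S$ for all large $k$.

By (4.4), $4|F_k|\le1920n<\nu$. The edge $e_k=e(F_k)$ is thus defined, and it is $\mathscr F_{\tau_k}$-measurable. By (4.5) and (4.7),
$$\operatorname{med}\tilde\pi_{\tau_k}=\tilde\pi_{\tau_k}(e_k).\tag{5.7}$$

*Step 4. The jump at the end of an interval.* Suppose $\tau_k<S$, and let $t=\tau_{k+1}$ and $v\notin F_k$. Then $\sigma_v(t-)\le\frac15$. Join the configurations at $t-$ and $t$ by a segment. The model is separated, so either all the $X$'s or all the $Y$'s are constant on this segment. Hence *the residual is affine on the segment*. This is the only use of separation.

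On an initial part of the segment we still have $\sigma_v<\frac14$, so (4.5) holds there. Taking the value and the derivative at the starting point gives
$$d_{v,s}\pi_t=\rho_{v,s}(r_{t-})+\rho_{v,s}'(r_{t-};\,r_t-r_{t-}).$$
Write $\rho_{v,s}=\varphi^+_{v,s}-\varphi^-_{v,s}$ with sublinear $\varphi^\pm_{v,s}$. It follows that
$$|d_{v,s}\pi_t-\rho_{v,s}(r_t)|\le B_{\varphi^+_{v,s}}(r_{t-},r_t)+B_{\varphi^-_{v,s}}(r_{t-},r_t).$$
Insert this in (4.7), sum over $k$, and use (1.3). The indices with $\tau_k=S$ contribute nothing, by (5.7). We get
$$\sum_kE\big|\operatorname{med}\tilde\pi_{\tau_{k+1}}-\tilde\pi_{\tau_{k+1}}(e_k)\big|\le K\|r\| .\tag{5.8}$$

*Step 5. Conclusion.* Since $e_k$ is $\mathscr F_{\tau_k}$-measurable, the increment $(\pi_{\tau_{k+1}}-\pi_{\tau_k})(e_k)$ has mean zero. For the same reason, (1.2) applied to the components of $\eta$ gives
$$\sum_k\big|E(\eta_{\tau_{k+1}}-\eta_{\tau_k})(e_k)\big|\le K\|r\| .$$
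Together with (5.7) and (5.8), this shows that
$$|E\operatorname{med}\tilde\pi_{\tau_k}-\operatorname{med}\tilde\pi_0|\le K\|r\|$$
for every $k$. As $E|\eta_{\tau_k}|\le K\|r\|$ for every $k$, the same estimate holds with $\pi$ in place of $\tilde\pi$.

Let $k\to\infty$. Bounded convergence, (5.4) and (5.6) give $1\le K\sqrt\varepsilon$. This is false for small $\varepsilon$. ∎

**COROLLARY.** *There are absolute constants $c_0,c_1>0$ such that the following hold for all $\mu$ and $\gamma$.*

(a) *If $G$ is finite, $\operatorname{bw}(G)\ge1$, and $G$ is planar or has degrees at most three, then*
$$c_0\operatorname{bw}(G)\le N(G)\le3\operatorname{bw}(G).$$

(b) *For every finite $G$ with $\operatorname{bw}(G)\ge1$,*
$$\frac{c_0\operatorname{bw}(G)}{(1+\log\operatorname{bw}(G))^{c_1}}\le N(G)\le3\operatorname{bw}(G).$$

(c) *There are graphs with arbitrarily many edges for which $N(G)\ge c_0|I|$.*

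(d) *$N(\mathbb Z^2)=\infty$.*

*Proof.* The upper bounds follow from Theorem III-1. If the degrees are at most three, then $\operatorname{bw}_3=\operatorname{bw}$. A planar graph has a square grid minor whose side is at least a fixed multiple of its branch-width [15]. Such a grid contains a wall, which has degrees at most three and branch-width proportional to the side. Theorem V-1 now gives (a) and (d).

By [5, Theorem 1.1], a graph of treewidth $t$ has a minor with degrees at most three and treewidth $\Omega(t/\operatorname{polylog}t)$. This gives (b).

For (c), take a family of cubic expanders. Every successive splitting produces a set containing between one third and two thirds of the edges. The boundary of such a set has size at least a fixed multiple of $|I|$. ∎

*Remark.* Rank and continuity of the matrix $E[y_\theta q_\theta\mid\mathscr F_t]$, indexed by $y\in C$ and $q\in C^\perp$, would not suffice for a proof. For finite $I$, run Walsh's Brownian motion [17] on rays indexed by $I$, with weights $\mu$, until it reaches distance one, and let $\theta$ be the final ray. At distance $s$ on the ray $e$, the matrix equals $s\,y_eq_e$. It is continuous and has rank at most one, and the mean of the median is lost through the local time at the origin. The proof above excludes this mechanism because the two factors $X$ and $Y$ are themselves semimartingales of finite norm, which is what permits (5.6).

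## 6. Relation with Resistor Networks

Let $G$ be a finite connected graph with two terminals, in which every edge lies on a simple path between the terminals. For conductances $\sigma\in(0,\infty)^I$, the effective conductance $\kappa(\sigma)$ is the minimum of $\sum_e\sigma_e(\nabla_ef)^2$ over potentials equal to $0$ and $1$ at the terminals. We write $\bar G$ for the graph obtained by identifying the terminals.

A *network of copies* is any finite two-terminal graph in which each edge $e$ has a type $\iota(e)\in I$ and the conductance $\lambda_e\sigma_{\iota(e)}$, with $\lambda_e>0$ fixed. Its effective conductance is again a function of $\sigma$. The number of edges of each type is unrestricted.

**THEOREM VI-1.** *If $\kappa$ is the pointwise limit on $(0,\infty)^I$ of the effective conductances $\kappa_k$ of networks of copies $G_k$ with $\operatorname{bw}(G_k)\le\nu$, then*
$$\nu+1\ge\operatorname{bw}_3(\bar G)/5760 .$$

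*Proof.* We may assume $|I|\ge2$. The voltage drop $u_e$ across an edge of $G$ is a rational function of $\sigma$. It is not identically zero, as one sees by letting the conductances off a path through $e$ tend to zero. Fix $\sigma$ such that all the $u_e$ are nonzero and $\kappa(\sigma)=1$. On $\bar G$, take $\mu=\sigma u^2$ and $\gamma=1/u$.

Let $\sigma_k$ and $u_k$ be the corresponding conductances and voltage drops of $G_k$, and put $h_k=\sqrt{\sigma_k}\,u_k$. Let $\Pi_k$ be the Euclidean projection on the space of vectors $\sqrt{\sigma_k}\,\nabla f$, where $f$ is a function on $\bar G_k$. Then $\Pi_kh_k=0$. Regard $a\in\mathbb R^I$ as a function on the edges of $G_k$ through their types. Expanding the energy around $u_k$ and minimizing, we get
$$\kappa_k(\sigma(1+ta))=|h_k|^2+t\langle h_k,ah_k\rangle-t^2|\Pi_k(ah_k)|^2\,(1+O(t)).$$
The last factor lies between $(1+|t|\max|a|)^{-1}$ and $(1-|t|\max|a|)^{-1}$, so the remainder is uniform in $k$.

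The same expansion holds for $G$, with $1$, $\int a\,d\mu$ and $|a'|^2$ in place of the three coefficients. Pointwise convergence therefore implies that the image of the measure $h_k^2$ under $\iota$ tends to $\mu$, and that $|\Pi_k(ah_k)|^2\to|a'|^2$. Modify $h_k$ by a vector whose norm tends to zero, so that no coordinate vanishes and the image of $h_k^2$ is exactly $\mu$. The second limit is unchanged.

Apply Theorem III-1 to $\bar G_k$, whose branch-width is at most $\nu+1$, with the probability $h_k^2$ and the factors $\sqrt{\sigma_k}/h_k$. Replace the final edge by its type. The result is a Brownian model for $\bar G$ of dimension $3(\nu+1)$. Both of its values at $a$ equal
$$\tfrac12\big(|a|^2-|\Pi_k(ah_k)|^2\big),$$
which tends to $\frac12|a''|^2$. Hence $N(\bar G)\le3(\nu+1)$, and Theorem V-1 gives the result. ∎

In particular, networks of copies whose conductances converge to that of a large square grid must have branch-width at least a fixed multiple of its side. The grid itself shows that this order is attained.
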